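# Characterization of Lossless Uncertainty Polytopes in Robust Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust quadratic problem and its optimistic dual can have different values, and the usual conditions that exclude this gap depend on the nominal data. We determine the uncertainty polytopes that need no such condition. Call a polytope $U$ of real symmetric matrices *lossless* if, for every symmetric $A$, nonnegativity of $\max_{D\in U}x^T(A+D)x$ implies that some $A+D$ is positive semidefinite. We prove that $U$ is lossless if and only if its restriction to every plane is lossless. Equivalently, up to dominated scenarios, $U$ is a sum of non-interacting blocks of four explicit kinds. Losslessness is decidable in polynomial time from a rational list of vertices.

We apply this to problems with cost uncertainty $U$ and constraint uncertainty $V$, for data that satisfy Slater's condition and admit a strictly convex Lagrangian. In the homogeneous case, strong robust duality holds for all such data exactly when $U+V$ is lossless. In the non-homogeneous case, it holds exactly when each of $U$ and $V$ has a scenario that is worst at every point. Examples close the paper.

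## 1. Introduction

In Robust Optimization, a decision is judged by its worst scenario [7]. For a quadratic problem, one hopes to certify a robust solution by a single scenario and a single multiplier. This is the principle "primal worst equals dual best" of Beck and Ben-Tal [6]. For nonconvex problems it can fail.

Jeyakumar and Li [14] studied the principle for one quadratic constraint under interval uncertainty. Barro, Sanogo, Zongo and Traoré [4] allowed uncertainty in the cost as well, and Flores-Bazán, García and Pérez [10] treated two-sided constraints. These works assume that a joint range of several quadratic forms is convex. The assumption involves the nominal data and, in the non-homogeneous case, the unknown optimal value. A modeller, however, chooses the uncertainty set first and then solves many instances. We therefore ask: **for which uncertainty sets does the principle hold whatever the nominal data?**

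Yuan's lemma [21] says that every segment has this property. Some triangles do not have it [9]. The extensions by Haeser [12] and by Song and Xia [18] restrict the span of all the matrices, nominal part included.

The closest earlier work concerns rank-one generated cones. Hildebrand [13] and Blekherman, Sinn and Velasco [8] treat linear sections of the semidefinite cone. Argue, Kılınç-Karzan and Wang [2] characterize the rank-one generated cones defined by two inequalities, which settles our question for parallelograms. A general polytope cuts the semidefinite cone into many cells, and all of them must be rank-one generated at once.

We answer the question for all polytopes, in every dimension (Theorem 3). Every lossless polytope is assembled from four kinds of blocks:

- segments;
- polytopes of forms with a common linear factor;
- one three-dimensional box;
- one simplex with seven vertices.

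Moreover, a polytope that is not lossless already fails on a plane. This last statement is false for general compact convex sets.

Several ingredients of the sufficiency part are known. Rank-one decomposition as a route to S-procedures is due to Sturm and Zhang [19], and the common-factor decomposition appears in [2]. Gluing along non-intersecting quadrics is used in [15,20]. The last two blocks are close to the low-dimensional convex hulls of Anstreicher and Burer [1]. Our main contribution is the converse: the list is complete.

Section 2 describes the model, and Section 3 proves the classification. Section 4 characterizes strong robust duality and robust solutions in the homogeneous and non-homogeneous cases. Section 5 gives the polynomial-time test, Section 6 contains examples, and Section 7 concludes.

## 2. Quadratic Optimization Model with Polytopic Uncertainty

Let $\mathbb S_n$ be the space of real symmetric $n\times n$ matrices, with $\langle D,X\rangle=\operatorname{tr}(DX)$. We identify $D$ with the form $D(x)=x^TDx$ and write $D(x,y)=x^TDy$. The product of two linear forms $\ell,m$ is the quadratic form $\ell m$.

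For a nonempty polytope $U\subset\mathbb S_n$, put
$$h_U(X)=\max_{D\in U}\langle D,X\rangle,\qquad f_U(x)=h_U(xx^T).$$
Let $U[X]$ be the face of maximizers, and let $U[x]=U[xx^T]$. The elements of these faces are *active* at $X$ or at $x$. As for any polytope,
$$U[X+\varepsilon Y]=U[X][Y]\quad\text{for small }\varepsilon>0. \tag{1}$$
A scenario $D\in U$ is *dominant* if $D\succeq D'$ for all $D'\in U$.

The *wall set* of $U$ is
$$\Sigma(U)=\{X\succ0:\ U[X]\text{ is not a single point}\}.$$
It consists of the positive definite matrices at which $h_U$ is not differentiable, and $\Sigma(U+V)=\Sigma(U)\cup\Sigma(V)$.

For a vertex $D$, let $O_D=\{X\succ0:U[X]=\{D\}\}$. Connectedness gives the following fact.

**(T)** A convex set of positive definite matrices that meets $O_D$, and contains no point of $\Sigma(U)$ at which $D$ is active, lies in $O_D$.

Given polytopes $U,V$ and nominal data $A_0,B_0,\beta$, the homogeneous robust problem is
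$$\inf_{x\in\mathbb R^n}\ \max_{D\in U}(A_0+D)(x)\quad\text{s.t.}\quad (B_0+E)(x)+\beta\le0\quad\forall E\in V. \tag{H}$$
In the non-homogeneous problem (NH), all matrices belong to $\mathbb S_{n+1}$ and are evaluated at $(x,1)$, and $\beta$ is absorbed in $B_0$. The homogeneous model of [4] has $U=[u_1,u_2]A_1$ and $V=[v_1,v_2]B_1$.

Let $\mathcal L(x;D,E,\lambda)$ be the cost in scenario $D$ plus $\lambda$ times the constraint function in scenario $E$. The *optimistic dual* is
$$\sup_{D\in U,\ E\in V,\ \lambda\ge0}\ \inf_x\ \mathcal L(x;D,E,\lambda).$$
*Strong robust duality* means that this supremum is attained and equals the robust value. Nominal data are *regular* if:

- (H1) some $x_0$ satisfies the constraint strictly in every scenario;
- (H2) some $\mathcal L(\cdot\,;D,E,\lambda)$ with $\lambda\ge 0$ is strictly convex.

**Definition 1.** $U$ is *lossless* if, for every $A\in\mathbb S_n$,
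$$A(x)+f_U(x)\ge0\ \ \forall x\quad\Longrightarrow\quad A+D\succeq0\ \text{ for some }D\in U.$$

## 3. Lossless Polytopes and S-procedures

We first recall two results. The second is used only in Corollary 1.

**Theorem 1 (Yuan [21]).** Every segment in $\mathbb S_n$ is lossless.

**Theorem 2 ([2, Theorem 3]).** The cone $\{X\succeq0:\langle M_1,X\rangle\ge0,\ \langle M_2,X\rangle\ge0\}$ is generated by its rank-one elements if and only if $\alpha_1M_1+\alpha_2M_2\succeq0$ for some $(\alpha_1,\alpha_2)\ne(0,0)$, or $M_1=\ell m_1$ and $M_2=\ell m_2$ for some linear forms $\ell,m_1,m_2$.

We say that $X\succeq0$ *splits* for $U$ if $X=\sum_jx_jx_j^T$ with $h_U(X)=\sum_jf_U(x_j)$. In that case $U[X]\subset U[x_j]$ for all $j$. Conversely, a decomposition is a splitting as soon as one scenario is active at all the $x_j$.

If $h_U=h_V+h_W$ on the semidefinite cone, subadditivity shows that a splitting for $U$ is also a splitting for $V$ and for $W$.

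**Lemma 1.** The following statements are equivalent: $U$ is lossless; every $X\succeq0$ splits; every $X\succ0$ splits.

*Proof.* Suppose that every $X\succ0$ splits and that $A+f_U\ge0$. Then $\langle A,X\rangle+h_U(X)\ge0$ for $X\succ0$, hence for $X\succeq0$. The minimax theorem on $U\times\{X\succeq0:\operatorname{tr}X=1\}$ gives $D\in U$ with $A+D\succeq0$.

Now suppose that some $X\succeq0$ of trace one does not split. On trace-one matrices, let $\theta(Y)$ be the least value of $\sum f_U(x_j)$ over the decompositions $Y=\sum x_jx_j^T$. Its epigraph is $\operatorname{conv}\{(xx^T,f_U(x)):\|x\|=1\}$ plus a vertical half-line, so $\theta$ is closed and convex. Since $\theta(X)>h_U(X)$, some affine minorant $-\langle A,\cdot\rangle$ of $\theta$ exceeds $h_U$ at $X$. Then $A+f_U\ge0$, while $\langle A+D,X\rangle<0$ for all $D\in U$. ∎

Thus $U$ is lossless exactly when each *cell* $\{X\succeq0:D\in U[X]\}$, with $D$ a vertex, is generated by rank-one matrices.

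A matrix $X\succ0$ spans an extreme ray of a cell containing it exactly when $\dim U[X]=\dim\mathbb S_n-1$. So for $n=2$, losslessness fails exactly when $U[X]$ is two-dimensional for some $X\succ0$.

**Definition 2.** A *block* is a translate of one of the following polytopes. Here $y_1,y_2,y_3$ are independent linear forms.

- **(B1)** A segment or a point.
- **(B2)** $\{\ell a:a\in M\}$, where $\ell$ is a linear form and $M$ is a polytope of linear forms.
- **(B3)** $\{c_1y_2y_3+c_2y_1y_3+c_3y_1y_2:\ |c_i|\le1\}$.
- **(B4)** The convex hull of $y_1^2,y_2^2,y_3^2$ and the four forms
$$q_\sigma=-(\sigma_1\sigma_2y_1y_2+\sigma_1\sigma_3y_1y_3+\sigma_2\sigma_3y_2y_3),\qquad\sigma\in\{\pm1\}^3.$$

Write $q=q_{(1,1,1)}$. The blocks (B3) and (B4) are invariant under sign changes of the $y_i$.

When $y_1=1$ we have $1-q=(1+y_2)(1+y_3)$. Hence the worst-case function of (B4) is $\|y\|_\infty^2$, and several of its scenarios are active only when $y$ is a multiple of a point on an edge of the cube $[-1,1]^3$.

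**Theorem 3 (Classification).** For a polytope $U\subset\mathbb S_n$, the following statements are equivalent:

(i) $U$ is lossless.

(ii) The restriction of $U$ to every two-dimensional subspace of $\mathbb R^n$ is lossless.

(iii) There are blocks $W_1,\dots,W_r$ with pairwise disjoint wall sets such that $h_U(X)=\sum_ih_{W_i}(X)$ for all $X\succeq0$.

The identity in (iii) says that $U$ and $\sum_iW_i$ agree up to scenarios that are dominated in the semidefinite order. By Lemma 1, statement (ii) says that every positive semidefinite matrix of rank two splits.

We prove sufficiency first.

**Lemma 2.** Every block is lossless.

*Proof.* Kind (B1) is Theorem 1.

For (B2), let $X\succ0$, regard $\ell$ as a vector, and put $x=X\ell/\sqrt{\ell^TX\ell}$. Then $X-xx^T\succeq0$ has its range in $\{\ell=0\}$, where all scenarios are active. So $X$ splits.

For (B3) and (B4), we reduce to $n=3$. Let $\pi=(y_1,y_2,y_3)$ and $X\succ0$. Put $Y=\pi X\pi^T$ and $R=X\pi^TY^{-1}$. Then $\pi R=I$, and $X-RYR^T\succeq0$ has its range in $\ker\pi$. So a splitting of $Y$ lifts to a splitting of $X$.

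Let $n=3$. An extreme ray $Y\succ0$ of a cell requires a face of dimension five, which (B3) does not have. For (B4), six vertices would be active with a common value $t>0$. The four $q_\sigma$ sum to zero, so these vertices are the three squares and three of the $q_\sigma$. The resulting linear equations have the unique solution $Y=t\,ss^T$, where $q_s$ is the omitted form. This matrix has rank one, a contradiction.

It remains to split the matrices supported on a plane $L=\{a_1y_1+a_2y_2+a_3y_3=0\}$. We may assume $a_i\ge0$. The trace-one positive semidefinite matrices on $L$ form a disc, bounded by the circle of rank-one matrices. We divide the circle into at most three closed arcs, each with a scenario active throughout it.

- For (B3), divide at the zeros of those $y_i$ that do not vanish identically on $L$. If there are three such points, all $a_i$ are positive and $q$ is active at each point.
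- For (B4), suppose first that $a_k\ge a_i+a_j$ for some $k$. Then $\|y\|_\infty^2=\max(y_i^2,y_j^2)$ on $L$, and two arcs suffice. Otherwise, two coordinates of maximal modulus must have opposite signs. This gives at most three division points, and $q$ is active at each.

The disc is covered by the convex hulls of the arcs and, when there are three points, the triangle they span. Hence every matrix of the disc splits. ∎

**Lemma 3.** A sum of lossless polytopes $W_i$ with pairwise disjoint wall sets is lossless.

*Proof.* Let $U=\sum W_i$ and $X\in\Sigma(W_i)$. Consider the convex cone $C=\{Y\succeq0:W_i[X]\subset W_i[Y]\}$. Its positive definite part lies in $\Sigma(W_i)$, so it misses the other wall sets. For each $k\ne i$, one vertex of $W_k$ is therefore active on that part, and by continuity on all of $C$. A splitting of $X$ for $W_i$ has its terms in $C$, so it is a splitting for $U$.

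Now let $A+f_U\ge0$ and put $\phi(X)=\langle A,X\rangle+h_U(X)$. We have just shown that $\phi\ge0$ on $\Sigma(U)$.

Suppose that $\phi(X_0)<0$ for some $X_0\succ0$. Then $X_0\in O_D$ for a vertex $D$. By (T), the set $\{X\succ0:\langle A+D,X\rangle<0\}$ lies in $O_D$. Its closure contains some $xx^T$ with $(A+D)(x)<0$. So $D$ is active at $x$, which contradicts $A+f_U\ge0$.

Hence $\phi\ge0$ on the semidefinite cone, and the minimax theorem concludes. ∎

For necessity, we remove blocks one at a time.

**Definition 3.** A block $W$ is *detachable* from $U$ if it is the convex hull of at least two vertices of $U$, and $f_U(x)=f_W(x)$ whenever $W[x]$ is not a single point.

**Lemma 4.** Let $W$ be detachable from $U$. For each vertex $D$ of $U$ such that $D(x)>f_W(x)$ at some $x$, let $b(D)$ be a vertex of $W$ active at such an $x$. Let $U'$ be the convex hull of $0$ and the matrices $D-b(D)$. Then:

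- $h_U=h_W+h_{U'}$ on the semidefinite cone;
- $\Sigma(W)\cap\Sigma(U')=\emptyset$;
- $U'$ has fewer vertices than $U$.

*Proof.* Let $X\in\Sigma(W)$ and split it for $W$. No $W[x_j]$ is a single point, so $h_U(X)\le\sum f_U(x_j)=h_W(X)$. Thus $h_U=h_W$ on $\Sigma(W)$.

We claim that $U[X]=W[X]$ for such $X$. Let $F=W[X]$ and $D\in U[X]$. If $F[Y]$ is not a point, then $X+\varepsilon Y\in\Sigma(W)$ for small $\varepsilon>0$ by (1), and therefore $\langle D,Y\rangle\le h_F(Y)$. Taking $Y$ constant on $F$ shows that $D\in\operatorname{aff}F$. If $\dim F\ge2$, taking $Y$ normal to the facets of $F$ gives $D\in F$. If $\dim F=1$, the endpoints of $F$ are vertices of $U$, so again $D\in F$.

Now take $D$, $x$ and $b=b(D)$ as in the statement. Since $f_U(x)>f_W(x)$, we have $W[x]=\{b\}$. So the convex set
$$G_D=\{X\succ0:\langle D-b,X\rangle\ge0\}$$
meets the open cell $O_b$ of $W$. It contains no point of $\Sigma(W)$ at which $b$ is active, because there $D$ would belong to $U[X]\subset W$. By (T), $G_D\subset O_b$.

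Every other vertex $D$ of $U$ satisfies $D\le f_W$. Since $W$ is lossless, $\langle D,\cdot\rangle\le h_W$ on the semidefinite cone.

It follows that on each open cell $O_b$ of $W$,
$$h_U(X)-\langle b,X\rangle=\max\bigl(0,\max_{b(D)=b}\langle D-b,X\rangle\bigr)=h_{U'}(X).$$
On $\Sigma(W)$ we have $U'[X]=\{0\}$. With continuity, this proves the first two assertions. The third holds because the vertices of $W$, of which there are at least two, are replaced by $0$. ∎

**Lemma 5.** If $U$ has no dominant scenario, there are vertices $D,D'$, with $D-D'$ indefinite, that are both active on a semialgebraic subset of $\{x_n>0\}$ of dimension $n-1$.

*Proof.* Call a vertex principal if it is the only active one at some point of this half-space. Points with only one active vertex are dense, so $f_U$ is the maximum of the principal vertices. Hence there are at least two of them, and their differences are indefinite. The set where two principal vertices are active disconnects the half-space, so it has dimension $n-1$. ∎

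The next lemma is the only way in which condition (ii) enters the construction of a block.

**Lemma 6 (Exchange).** Assume (ii). If $D,D'\in U[p][z]$ and $(D-D')(p,z)\ne0$, then $D,D'\in U[z]$.

*Proof.* The form $g=D-D'$ vanishes at $p$ and at $z$, and $g(p,z)\ne0$. So $p,z$ are independent, and the zeros of $g$ in their span are the multiples of $p$ and of $z$.

By (1), $D$ and $D'$ are active at $X=pp^T+\varepsilon zz^T$ for small $\varepsilon>0$. They are then active at every vector $x_j$ of a splitting of $X$, so $g(x_j)=0$. Since $X$ has rank two, some $x_j$ is a nonzero multiple of $z$. ∎

**Proposition 1.** If $U$ satisfies (ii) and has no dominant scenario, then some block is detachable from $U$.

*Proof.* Take $D,D'$ from Lemma 5 and put $g=D-D'$.

**Step 1: the irreducible case.** Suppose that $\operatorname{rank}g\ge3$. Then $g$ is irreducible. A polynomial not divisible by $g$ therefore vanishes on a subset of $\{g=0\}$ of dimension at most $n-2$.

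Choose a point $p\notin\ker g$ at which $D,D'$ are active and at which only the vertex differences proportional to $g$ vanish. Then $U[p]=[D,D']$. By Lemma 6, $D$ and $D'$ are active at every zero $z$ of $g$ with $g(p,z)\ne0$.

These zeros are dense in $\{g=0\}$, because the regular zeros of an indefinite form are dense and form a hypersurface. So $[D,D']$ is detachable.

From now on, $g$ is a product of two independent linear forms.

**Step 2: sheets.** Let $H=\{\ell=0\}$ be a hyperplane. A *sheet* over $H$ is a face $T$ of $U$ such that

- $T=U[p]$ for all $p$ in a nonempty relatively open subset of $H$;
- $T$ is not contained in a line of direction $\ell^2$.

The vertices of $T$ are exactly the vertices of $U$ that agree on $H$ with any one of them. We can thus write each $D\in T$ as $D_0+\ell a_D$ with $a_D$ linear.

Suppose that two vertices are active on a relatively open subset of $H$, and that their difference is not a multiple of $\ell^2$. Then they lie in a sheet over $H$, as one sees by taking $p$ generic in that subset. In particular, a sheet exists.

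Let $\ell(z)\ne0$, and let $D\ne D'$ belong to $T[z]$. Then $D-D'=\ell m$ with $m(z)=0$, so $m$ is not a multiple of $\ell$. Choose $p\in H$ with $U[p]=T$ and $m(p)\ne0$. Lemma 6 gives
$$\ell(z)\ne0\ \text{ and }\ T[z]\text{ not a point}\quad\Longrightarrow\quad T[z]\subset U[z]. \tag{2}$$

Let $Z_T$ be the set of points of $H$ at which $T$ is active. If $Z_T=H$, then (2) shows that $T$ is a detachable block of kind (B2). **We may therefore assume that $Z_T\ne H$ for every sheet.**

**Step 3: chambers and partners.** For a vertex $D$ of $T$, put
$$K(T,D)=\{x:\ \ell(x)\ge0,\ a_D(x)\ge a_E(x)\ \ \forall E\in T\}.$$
Changing the sign of $\ell$ changes the sign of this cone. The full-dimensional cones of this form are the *chambers* of $T$. They subdivide the half-space $\{\ell\ge0\}$ face to face, and there are at least two of them. A facet of a chamber that does not lie in $H$ is called a *panel*.

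The vertex $D$ has a chamber exactly when $O_D\ne\emptyset$. Indeed, if $X\in O_D$, then $X\ell$ is interior to $K(T,D)$. Conversely, let $x$ be interior to $K(T,D)$, and let $Y=\sum p_ip_i^T$, where the $p_i$ span $H$ and $U[p_i]=T$. Then $Y+\varepsilon xx^T\in O_D$ for small $\varepsilon>0$. So a vertex with a chamber in one sheet has a chamber in every sheet containing it.

Let $K=K(T,D)$ be a chamber. The definition and (2) give:

**(a)** If $D$ is active at $x$ and $\ell(x)>0$, then $x\in K$.

**(b)** $D$ is active on every panel of $K$.

A panel of $K$ is shared with another chamber $K(T,D')$. It lies in $H'=\{m=0\}$, where $D-D'=\ell m$ and $m\ge0$ on $K$. By (b), $D$ and $D'$ belong to a sheet $T'$ over $H'$. We call $T'$ the *partner* across this panel, and put $K'=K(T',D)\subset\{m\ge0\}$. Since $D'\in T'$, we also have $K'\subset\{\ell\ge0\}$.

By (a) for $T'$, we have $Z_T\cap\{m>0\}\subset K'$. So $K'\cap H$ is a panel of $K'$. Applying (a) and (b) to both sheets now gives:

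**(c)** Outside $H'$, the set $Z_T$ coincides with $\pm(K'\cap H)$.

**(d)** Every panel of $K$ other than $K\cap H'$ lies in $K'$. Every panel of $K'$ other than $K'\cap H$ lies in $K$.

No panel is a whole half-hyperplane $H'\cap\{\ell\ge0\}$, since (b) would then give $Z_{T'}=H'$. Consequently every chamber has two panels whose defining forms, together with $\ell$, are independent.

By (d), $K$ and $K'$ have the same lineality space. So do adjacent chambers of one sheet, since they share a facet. Hence all the sheets reached from $T$ through partners have chambers with one lineality space $N$. We work in $\mathbb R^n/N=\mathbb R^d$, where the chambers are pointed and $d\ge3$.

By (c), the closure of the interior of $Z_T$ in $H$ is $P\cup(-P)$, where $P$ is a pointed cone of dimension $d-1$. This determines $P$ up to sign. Thus:

**(e)** For every panel $\{m=0\}$ of every chamber of $T$, the cone $K'\cap H$ is $P$ or $-P$. In particular, $m$ does not change sign on $P$.

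**Step 4: $d=3$, and each sheet has four chambers.** Suppose that $d\ge4$. Every extreme ray of $K$ lies on at least three facets, hence on a panel other than $K\cap H'$. So (d) gives $K\subset K'$, and likewise $K'\subset K$.

By (e), every chamber of $T$ then has $P$ or $-P$ as a facet. So $T$ has only two chambers, and the panel between them is a half-hyperplane. This was excluded. Hence $d=3$, and we write $P=\operatorname{cone}(r_1,r_2)$.

Let $K$ be any chamber of $T$, and fix $i\in\{1,2\}$. As $K$ is pointed, some panel form $m$ of $K$ is nonzero at $r_i$. Choose $s=\pm r_i$ with $m(s)>0$. By (e), $s$ spans an extreme ray of $K'\cap H$. The other facet of $K'$ through $s$ is not in $H'$, so it is a panel. By (d), $s\in K$. Therefore $K\cap H$ is two-dimensional.

An extreme ray of $K\cap H$ lies on a panel $\{m'=0\}$. Applying (d) to another panel shows that this ray lies in $\pm P$. Since $m'$ vanishes on the ray and does not change sign on $P$, the ray is spanned by one of $\pm r_1,\pm r_2$.

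So $K\cap H$ is one of the four quadrants $\operatorname{cone}(\pm r_1,\pm r_2)$. The chambers cover $H$, so there is exactly one chamber for each quadrant.

**Step 5: normal form of a sheet.** Call $D$ a *main* vertex of $T$ if its chamber $K$ meets $H$ in $P$ or $-P$. Say $K\cap H=P$, and put $x_3=\ell$.

Write the vertices of the two adjacent quadrants as $D-x_3x_1$ and $D-x_3x_2$. Each of the linear forms $x_1,x_2$ vanishes on one extreme ray of $P$. It is positive on the other, since otherwise it would be a multiple of $\ell$ and one of the two vertices would have no chamber. So $x_1,x_2,x_3$ are coordinates, and $P=\{x_3=0,\ x_1,x_2\ge0\}$.

Continuity of $\max_Ea_E$ on $H$ determines the fourth vertex up to a constant $c$. The four vertices are
$$D,\qquad D-x_3x_1,\qquad D-x_3x_2,\qquad D-x_3(x_1+x_2-cx_3). \tag{3}$$
If $c<0$, the second and third chambers share a panel in $\{x_1=x_2\}$, contrary to (e). So $c\ge0$, and
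$$K=\{x:\ x_1,x_2,x_3\ge0,\ x_1+x_2\ge cx_3\}.$$
This cone has three facets if $c=0$ and four if $c>0$.

Take any panel of $K$. Since $m\ge0$ on $P$, (e) gives $K'\cap H=P$. With (d), all panels of $K'$ lie in $K$, so $K'\subset K$. Also $K'$ contains all facets of $K$ except possibly one, so $K\subset K'$.

Thus $K'=K$. By (e) for $T'$, the vertex $D$ is a main vertex of $T'$. We conclude that **$D$ is active on the whole boundary of $K$, and each facet of $K$ carries a sheet of the form (3) with main vertex $D$ and chamber $K$.**

**Step 6: the last two blocks.** We repeatedly use that no three vertices of $U$ are collinear.

*Three facets.* Here $K=\{x_1,x_2,x_3\ge0\}$. For $\{i,j,k\}=\{1,2,3\}$, the sheet over $\{x_k=0\}$ contains the vertices
$$D-\kappa_{ik}x_ix_k,\qquad D-\kappa_{jk}x_jx_k,\qquad D-\kappa_{ik}x_ix_k-\kappa_{jk}x_jx_k,$$
with positive coefficients. Non-collinearity shows that $\kappa_{ik}$ is the same in the two sheets where it occurs. After rescaling the coordinates, all three coefficients equal $1$. We have found seven vertices of the box
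$$W=D-[0,1]\,x_1x_2-[0,1]\,x_1x_3-[0,1]\,x_2x_3.$$

The other main vertex of $T$ is $\tilde D=D-x_1x_3-x_2x_3$, with chamber $\{x_1,x_2\le0\le x_3\}$. By Step 5, its sheet over $\{x_1=0\}$ contains vertices $\tilde D-\kappa x_1x_2$ and $D-x_2x_3-\kappa x_1x_2$ for some $\kappa>0$. Non-collinearity forces $\kappa=1$, which gives the eighth vertex.

The face $W[x]$ is a point unless $x$ lies on a coordinate plane. Up to sign, these planes are covered by the panels of the three sheets through $D$. On those panels a vertex of $W$ is active for $U$, by (b). So $W$ is a detachable block of kind (B3).

*Four facets.* Choose coordinates in which $K=\{y_1\ge|y_2|,\ y_1\ge|y_3|\}$. For the sheet over $\{y_1=y_2\}$, the forms in (3) are
$$x_3=y_1-y_2,\qquad x_1=\kappa(y_1-y_3),\qquad x_2=\kappa'(y_1+y_3),$$
and $x_1+x_2-cx_3$ is a multiple of $y_1+y_2$. This forces $\kappa=\kappa'=c$. So the sheet contains the vertices
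$$D-\kappa(y_1-y_2)(y_1\pm y_3)\qquad\text{and}\qquad D-\kappa(y_1^2-y_2^2).$$

The other three facets are treated in the same way. Non-collinearity shows that adjacent facets have the same $\kappa$, and we rescale so that $\kappa=1$. After translation by $y_1^2-D$, the vertices found are
$$y_1^2,\qquad y_2^2,\qquad y_3^2,\qquad y_1^2-(y_1\pm y_2)(y_1\pm y_3).$$
These are the seven vertices of (B4).

The vertex $y_1^2$ is active on the boundary of $K$. The other main vertex of the first sheet is $y_2^2$, and it is active on the boundary of its chamber $\{-y_2\ge|y_1|,\ -y_2\ge|y_3|\}$. Up to sign, these two boundaries contain all edges of the cube. So this block is detachable. ∎

*Proof of Theorem 3.* Lemma 1 gives (i)⇒(ii). Lemmas 2 and 3 give (iii)⇒(i).

For (ii)⇒(iii), we use induction on the number of vertices. If $D$ is dominant, take the single block $\{D\}$. Otherwise, Proposition 1 and Lemma 4 give $h_U=h_W+h_{U'}$. Splittings for $U$ are splittings for $U'$, so $U'$ satisfies (ii). By induction, $U'$ decomposes into blocks. Their wall sets lie in $\Sigma(U')$, which is disjoint from $\Sigma(W)$. ∎

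**Remark 1.** The implication (ii)⇒(i) fails for general compact convex sets. Let $n\ge3$ and $U=\{-Y:Y\succeq0,\ \operatorname{tr}Y=1\}$. On every plane, the restriction of $U$ has the dominant scenario $0$. Yet $f_U=0$, and no element of $U$ is positive semidefinite.

**Corollary 1 (Interval uncertainty).** Let $I_1,\dots,I_k$ be compact intervals of positive length. The polytope $\sum_iI_iA_i$ is lossless if and only if, for all $i\ne j$, either $\alpha A_i+\alpha'A_j\succeq0$ for some $(\alpha,\alpha')\ne(0,0)$, or $A_i$ and $A_j$ have a common linear factor.

*Proof.* Theorem 2, applied to the cells, shows that the stated condition characterizes the lossless parallelograms $I_iA_i+I_jA_j$. Summands of a lossless polytope are lossless, which proves necessity.

Suppose the whole sum is not lossless. By Theorem 3, its restriction to some plane has a two-dimensional face exposed by a positive definite $X$. This face is a translate of the sum of the restricted segments orthogonal to $X$. Two of these segments are independent, and their parallelogram is not lossless. ∎

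## 4. Characterization of Robust Solutions

### 4.1 Homogeneous Case

**Theorem 4.** Strong robust duality holds in (H) for all regular nominal data if and only if $U+V$ is lossless.

In that case, for regular data, a robust feasible point $\bar x$ is optimal if and only if there are $D\in U$, $E\in V$ and $\lambda\ge0$ such that
$$\begin{cases}
(A_0+D+\lambda(B_0+E))\bar x=0 & \text{(first-order condition)},\\
\lambda\,((B_0+E)(\bar x)+\beta)=0 & \text{(complementary slackness)},\\
A_0+D+\lambda(B_0+E)\succeq0 & \text{(second-order condition)},\\
D\in U[\bar x] & \text{(worst-case condition)}.
\end{cases} \tag{4}$$

*Proof.* Put $\varphi=A_0+f_U$ and $\psi=B_0+f_V$, and let $\alpha$ be the robust value.

Assume that $U+V$ is lossless. By (H2), $\varphi+\lambda_0\psi>0$ away from the origin for some $\lambda_0\ge0$. The map $(\varphi,\psi)/(\varphi+\lambda_0\psi)$ sends the projective space, which is connected, into a line. Its image is thus an interval, and $\Gamma=\{(\varphi(x),\psi(x)):x\in\mathbb R^n\}$ is a convex cone.

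We have $\alpha=\inf\{s:(s,t)\in\Gamma,\ t+\beta\le0\}\ge\lambda_0\beta$. By (H1) and convex duality, there is $\lambda\ge0$ with $\varphi+\lambda(\psi+\beta)\ge\alpha$ on $\mathbb R^n$. Homogeneity gives $\varphi+\lambda\psi\ge0$ and $\lambda\beta\ge\alpha$.

A splitting for $U+V$ is a splitting for $U+\lambda V$, so the latter is lossless. Hence $A_0+D+\lambda(B_0+E)\succeq0$ for some $D\in U$ and $E\in V$. The dual objective at this triple is $\lambda\beta\ge\alpha$, and weak duality gives equality.

Conversely, assume strong robust duality for all regular data, and let $A+f_U+f_V\ge0$. Choose $B_0$ with $B_0+E\succ0$ for all $E\in V$. Put $A_0=A-B_0$ and $\beta=-1$. These data are regular, and feasible points satisfy $\varphi\ge-\psi\ge-1$. So there is a triple with $\lambda\le1$ and $A_0+D+\lambda(B_0+E)\succeq0$. Adding $(1-\lambda)(B_0+E)$ gives $A+D+E\succeq0$.

Finally, let $\bar x$ be optimal and take a dual solution. Then
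$$\alpha\le\mathcal L(\bar x)\le(A_0+D)(\bar x)\le\varphi(\bar x)=\alpha.$$
So $\bar x$ minimizes $\mathcal L$, and (4) follows. Conversely, (4) gives $\varphi(x)\ge\mathcal L(x)\ge\mathcal L(\bar x)=\varphi(\bar x)$ for every feasible $x$. ∎

**Remark 2.** The worst-case condition does not appear in [4], but it is needed. Take $n=1$, $A_0=0$, $U=[0,1]$ and the constraint $x^2\le1$. With $D=0$ and $\lambda=0$, every feasible point satisfies the first three conditions. Only $0$ is robust optimal.

### 4.2 Non-homogeneous Case

Allowing arbitrary nominal linear terms removes every genuine case of uncertainty.

**Theorem 5.** Strong robust duality holds in (NH) for all regular nominal data if and only if each of $U$ and $V$ has a dominant scenario.

*Proof.* With dominant scenarios, (NH) has one certain cost and one certain constraint. Its value is finite by (H2), and the classical S-lemma [17] applies by (H1).

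Suppose that one of the two polytopes has no dominant scenario. Lemma 5 in $\mathbb R^{n+1}$ gives two of its vertices $G,G'$ that are both active at some point $(x_0,1)\notin\ker(G-G')$. After a translation and a rotation, $x_0=0$ and the linear part of $(G-G')(x,1)$ is $2\gamma x_1$, with $\gamma>0$.

Choose $\bar D\in U$ and $\bar E\in V$ active at $(0,1)$, taking $\bar G=(G+G')/2$ for the polytope in question. Let $C>0$ bound the norms of the quadratic parts of all differences within $U$ and within $V$. Then
$$\max(G,G')(x,1)-\bar G(x,1)\ge\gamma|x_1|-C\|x\|^2. \tag{5}$$

For small $\delta>0$, define
$$A_0(x,1)=-\bar D(x,1)+2C(\|x\|^2-2x_1^2),\qquad B_0(x,1)=-\bar E(x,1)+2C\|x\|^2-\delta.$$
The origin is strictly feasible and every constraint scenario is strictly convex, so the data are regular. Feasible points satisfy $2C\|x\|^2\le\delta$.

Let $\rho^2=\delta/(3C)$, and average over the two points $\pm\rho e_1$. In every scenario, the average constraint value is at most $3C\rho^2-\delta=0$. The average cost is at most $-C\rho^2$. So the dual value is at most $-\delta/3$.

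If $G,G'\in U$, then (5) bounds the robust cost below by $\gamma|x_1|-3Cx_1^2$. This is nonnegative on the feasible set when $\delta$ is small.

If $G,G'\in V$, then (5) gives $|x_1|\le\delta/\gamma$ on the feasible set. The robust cost is then at least $-2C\delta^2/\gamma^2$.

In both cases there is a gap for small $\delta$. ∎

## 5. Deciding Strong Robust Duality

**Theorem 6.** Given a finite list of rational symmetric matrices, one can decide in polynomial time whether their convex hull is lossless. Hence the property in Theorem 4 is decidable in polynomial time when $U$ and $V$ are given by such lists.

We use three standard algorithmic facts. Each of the following can be done in time polynomial in the bit size of rational input:

- deciding real solvability of a fixed number of quadratic equations, in any number of variables [11] (weak inequalities are included by adding squared slack variables);
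- solving a convex quadratic program over a polyhedron [16];
- deciding an existential sentence over the reals with a fixed number of variables and bounded degree [5].

*Proof.* Discard the non-vertices by linear programming. If there is a dominant scenario, accept. Otherwise, look for a detachable block $W$. If there is none, reject, as Proposition 1 permits. If there is one, replace $U$ by $U'$ from Lemma 4 and repeat.

By Lemmas 1–4, $U$ is lossless exactly when $U'$ is. The number of vertices decreases in each round. Over a common denominator, the bound on the entries at most doubles in each round. It remains to carry out one round in polynomial time.

*Blocks with two, seven or eight vertices.* Enumerate these sets of vertices. After factoring out the common kernel of their differences, being of kind (B3) or (B4) is an existential sentence in nine variables.

Detachability fails exactly when, for some vertex $D$ of $U$ and distinct vertices $G,G'$ of $W$, the system
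$$G(x)=G'(x),\qquad G(x)\ge G''(x)\ \text{ for all vertices }G''\text{ of }W,\qquad D(x)-G(x)=1$$
has a solution. Without its first equation, the same system decides whether $G$ can serve as $b(D)$. The number of constraints is bounded, so the first fact applies.

*Sheets that are not segments.* These are the only other blocks produced by Proposition 1. Such a sheet contains vertices $D_1,D_2,D_3$ with $D_2-D_1$ and $D_3-D_1$ independent. The form $\ell$ is the greatest common divisor of these two differences, so it is rational up to scale and computable in polynomial time. Enumerate the triples, and let $W$ be the hull of all vertices that agree with $D_1$ on $\{\ell=0\}$.

Detachability first requires $D_1-D\succeq0$ on $\{\ell=0\}$ for every vertex $D$ of $U$. If this holds, then $G-D$ is convex on $\{\ell=1\}$ for every $G\in W$. On that affine hyperplane, the elements of $W$ differ by affine functions.

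Detachability then says that $G-D\ge0$ on each polyhedron in $\{\ell=1\}$ where two distinct vertices $G,G'$ are active for $W$. Similarly, $G$ can serve as $b(D)$ when $G-D$ takes a negative value on the polyhedron where $G$ is active for $W$. All these tests are convex quadratic programs. ∎

## 6. Examples

**Example 1.** In the example of [4], the cost direction is $A_1=I$. By Corollary 1 and Theorem 4, strong robust duality then holds for every constraint direction $B_1$ and all regular $A_0,B_0,\beta$. The commutation of the matrices, which is used there, is unnecessary.

**Example 2.** Let $n=2$, $U=[-1,1](x_1^2-x_2^2)$ and $V=[-1,1]\,2x_1x_2$. These directions fail the test of Corollary 1.

Take $A_0=-3I$, $B_0=2I$ and $\beta=-1$. In polar coordinates, the robust value is
$$\min_t\frac{-3+|\cos 2t|}{2+|\sin 2t|}=-1.$$
The optimistic dual maximizes $-\lambda$ subject to $2\lambda-3\ge\sqrt{u^2+\lambda^2v^2}$ and $|u|,|v|\le1$. Its value is $-3/2$.

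**Example 3.** Let $n=3$, $U=\operatorname{conv}\{y_1^2,y_2^2,y_3^2\}$ and $A=-q$. The minimum of $A+f_U$ on the unit sphere is $0$.

Let $J$ be the all-ones matrix. Then $X=(3I-J)/6$ is positive semidefinite with trace one, and $\langle A+D,X\rangle=-1/6$ for all $D\in U$. So $U$ is not lossless.

Adding the four scenarios $q_\sigma$, which correspond to the triangle inequalities of the cut polytope [3], does not change the worst-case cost at any point. It turns $U$ into the block (B4), and so closes the gap for every nominal matrix $A$.

## 7. Conclusion

We have determined the real uncertainty polytopes for which a single scenario certifies robust nonnegativity for every nominal form. They are built from four kinds of blocks, their failure is always visible on a plane, and they can be recognized in polynomial time. For regular data, this decides when the joint-range convexity hypothesis of [4] can be dropped for all nominal data, in both the homogeneous and the non-homogeneous problem. Complex Hermitian data and non-polyhedral uncertainty sets are not covered here. Remark 1 shows that the planar criterion does not extend to the latter without further assumptions.
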